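# COUNTING EPOCHS INSTEAD OF SAMPLES: A SHORT PROOF OF THE SAE-Q GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When preferences are shaped by a social network, finding a stable matching requires estimating weighted combinations of many participants' utilities. The algorithm SAE-Q (Anonymous, 2026) estimates them by pooling samples across epochs of adaptively chosen size. Its original analysis takes a union bound over all possible sample-count vectors, and then needs a second cost analysis to control the price of that union bound. We give a proof that needs neither step. Once the noise is standardized within each epoch, Cauchy–Schwarz bounds the normalized error by a sum of squares whose exponential moment has a bound independent of the sample counts. A single random variable of mean at most $\delta$ then controls termination, correctness and cost. The proof recovers the full guarantee, for the same algorithm and constants, and also permits a smaller confidence threshold.

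## 1 INTRODUCTION

Job applicants and families choosing schools compare notes before they commit. Anonymous (2026) models this by passing each player's intrinsic utilities through Friedkin–Johnsen dynamics (Friedkin & Johnsen, 1990). The goal is to find, from noisy evaluations, the player-optimal stable matching for the resulting preferences. The main theorem of that paper (its Theorem 2) states that the elimination algorithm SAE-Q stops almost surely and, with probability at least $1-\delta$, finds this matching within an explicit budget $F_Q$. It also bounds the expected cost by $2F_Q$.

The difficulty is that SAE-Q keeps all its data. The weight of an early observation depends on later sample sizes, which may depend on that observation. The original proof therefore builds a confidence bound for every possible vector of counts. These bounds widen as the counts grow, while the counts grow with the confidence threshold that the algorithm uses. A separate argument is needed to close this loop.

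We avoid the loop by paying for adaptivity once per epoch and source pair, however many samples are drawn. The contributions are as follows:

- We replace the count-vector confidence bound and the worst-case count analysis (Lemmas 11 and 12 of the source) by Cauchy–Schwarz and one scalar moment inequality (Lemma 1).
- We obtain one variable $R\ge 0$ with $\mathbb E R\le\delta$ such that the cost is at most $\max\{1,R\}F_Q$ and the output is correct when $R\le1$ (Lemma 2). The expectation bound then needs no tail integration.
- We prove the guarantee for a range of thresholds that contains the original one and much smaller ones (Theorem 1).

## 2 Motivating Illustration of Epochwise Standardization

Consider one unknown mean $\mu$ observed with standard Gaussian noise. Take one sample, with noise $\xi_0$. After seeing it, choose $k\ge1$ and take $k$ more samples, with total noise $\sqrt k\,\xi_1$. The pooled mean satisfies

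$$\sqrt{1+k}\,(\widehat\mu-\mu)=\frac{1}{\sqrt{1+k}}\,\xi_0+\frac{\sqrt k}{\sqrt{1+k}}\,\xi_1 .$$

This variable need not be standard normal. For example, its mean is positive if $k=1$ when $\xi_0>0$ and $k=3$ otherwise. However, it is always the inner product of $(\xi_0,\xi_1)$ with a unit vector. Its square is thus at most $\xi_0^2+\xi_1^2$, which has the $\chi^2_2$ law under every rule for choosing $k$.

With $s$ sources and epochs $0,\dots,m$, the same argument gives $s(m+1)$ squares. The threshold of SAE-Q is $B_0(m+1)$, so it already grows at the required rate.

## 3 Related Work

**The original analysis.** The closest work, and the only earlier proof we know, is Appendix E of Anonymous (2026). Our Lemma 2 is a condensed form of its Lemmas 13 and 14. The survival inequality, the comparison with a rescaled allocation, the fourth-power cost bound and the use of frozen precisions all come from there, and we reprove them in full. The simplification is in the probabilistic part. The source's lower bound is a separate result, which we do not use or revisit.

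**Elimination with optimized allocations.** Choosing each phase's samples by a design problem is standard in linear and combinatorial pure exploration (Soare et al., 2014; Chen et al., 2017; Fiez et al., 2019). Using fresh samples in each phase removes the adaptivity problem, but would change SAE-Q. Mixture-martingale bounds (Abbasi-Yadkori et al., 2011; Kaufmann & Koolen, 2021) allow pooling. Their thresholds depend on the realized counts, so comparing them with $B_0(m+1)$ would again require a bound on those counts.

**Inference from adaptive batches.** Batchwise standardization is familiar from adaptive trials (Lehmacher & Wassmer, 1999) and batched bandits (Zhang et al., 2020). Controlling all linear combinations through one sum of squares is the method of Scheffé (1953). The two-stage geometry of Section 2 underlies the worst-case error calculation of Proschan & Hunsberger (1995). The scalar moment inequality and its proof are textbook material (Wainwright, 2019, Chapter 2). We claim no novelty for these tools, only for their use to shorten this proof.

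## 4 Model and Learning Protocol

The model and algorithm are those of Anonymous (2026). Logarithms are natural unless a base is shown.

**Social Preferences.** There are $N\ge1$ players and $K\ge2$ arms, giving $d=NK$ source pairs $e=(w,v)$. The intrinsic utilities $\mu\in(0,1]^{N\times K}$ are unknown. Player $u$ ranks arms by $\theta_{u,v}=\sum_w\Gamma_{w,u}\mu_{w,v}$, where

$$\Gamma=A[I-P(I-A)]^{-1}$$

is known, $P$ is nonnegative and column-stochastic, and $A$ is diagonal with entries in $(0,1]$. The columns of $P(I-A)$ sum to less than one, so the Neumann series converges and gives $\Gamma\ge0$. The identity $\mathbf 1^\top[I-P(I-A)]=\mathbf 1^\top A$ gives $\mathbf 1^\top\Gamma=\mathbf 1^\top$. Hence $\theta_{u,v}\in(0,1]$.

Player rankings are assumed strict, and arm rankings are strict and known. Everyone ranks being unmatched last. For strict preferences, player-proposing deferred acceptance returns the player-optimal stable matching (Gale & Shapley, 1962). This matching, denoted $M^\star$, is the target.

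**Comparisons.** Let $\mathcal C$ be the set of the $J=N\binom K2$ triples $c=(u,a,b)$ consisting of a player $u$ and arms $a<b$. Put

$$q_{c,(w,v)}=\Gamma_{w,u}\big(\mathbf 1\{v=a\}-\mathbf 1\{v=b\}\big).$$

Let $S_c$ be the support of $q_c$, and let $s=\max_c|S_c|\ge2$. Define

$$g_c=\theta_{u,a}-\theta_{u,b}=\sum_{e\in S_c}q_{c,e}\mu_e,\qquad \Delta_c=|g_c|\in(0,1],\qquad V_c(x)=\sum_{e\in S_c}\frac{q_{c,e}^2}{x_e}.$$

The function $V_c$ is nonincreasing in each coordinate, and $V_c(tx)=V_c(x)/t$ for $t>0$. The difficulty of an instance is measured by $\Delta_{\min}=\min_c\Delta_c$ and

$$H_2(\mu)=\inf\Big\{\sum_e x_e:\ x>0,\ V_c(x)\le\Delta_c^2\ \text{ for all }c\in\mathcal C\Big\}<\infty. \tag{1}$$

**Feedback.** In round $t$ the platform chooses a partial matching and observes $\mu_e+\eta_t(e)$ for each pair $e$ in it. The noise variables are independent and 1-sub-Gaussian, meaning that $\mathbb E\exp(\lambda\eta_t(e))\le\exp(\lambda^2/2)$ for all real $\lambda$. They need not be identically distributed. The cost $C_\tau$ is the number of observations made up to the stopping round $\tau$, and the output is $\widehat M_\tau$.

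**Algorithm 1 (SAE-Q).** Fix $B_0>0$ and put $\beta_m=B_0(m+1)$. In epoch $0$, evaluate each pair once, set $k^0=N^0=\mathbf 1$, and declare all comparisons active. For $m=1,2,\dots$:

1. Set the precision $\rho_c^m=2^{-m}$ if $c$ is active, and $\rho_c^m=\rho_c^{m-1}$ otherwise.
2. Choose $n^m$ to minimize $\sum_e n_e$ over $n\ge0$ subject to
$$V_c(N^{m-1}+n)\le\frac{(\rho_c^m)^2}{2\beta_m}\qquad\text{for all }c\in\mathcal C. \tag{2}$$
3. Evaluate each pair $e$ exactly $k_e^m=\lceil n_e^m\rceil$ times, on a schedule fixed at the start of the epoch. Set $N^m=N^{m-1}+k^m$.
4. Compute $\widehat g_c^m=\sum_e q_{c,e}\widehat\mu_e^m$, where $\widehat\mu^m_e$ averages all $N_e^m$ observations of $e$. Eliminate each active $c$ with $|\widehat g_c^m|>2\rho_c^m$.
5. If no comparison remains active, stop. Return the result of deferred acceptance for the utilities $\Gamma^\top\widehat\mu^m$, with being unmatched ranked last.

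The minimum in step 2 exists because the constraints are continuous, they hold for large $n$, and the objective has compact sublevel sets. Ties are broken by a fixed rule. The source schedules step 3 by edge coloring, and our proof applies to that schedule or any other.

## 5 Count-Free Analysis

**Theorem 1 (SAE-Q guarantee).** *In the setting of Section 4, let $\delta\in(0,1/2)$ and run Algorithm 1 with any constant*

$$B_0\ge s\log2+\log(2J/\delta). \tag{3}$$

*Put $\gamma=2^{s+1}J\exp(-B_0)$, so that $\gamma\le\delta$, and let*

$$M_\Delta=\lceil\log_2(6/\Delta_{\min})\rceil,\qquad F_Q=d(M_\Delta+1)+36B_0H_2(\mu)M_\Delta(M_\Delta+3).$$

*Then the algorithm stops almost surely, and*

$$\Pr\big(\widehat M_\tau=M^\star,\ C_\tau\le F_Q\big)\ge1-\gamma,\qquad \mathbb E[C_\tau]\le(1+\gamma)F_Q .$$

*In particular, it errs with probability at most $\delta$ on every instance, and $\mathbb E[C_\tau]\le2F_Q$.*

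The complete proof is in Appendix A. To recover the source's Theorem 2, take the constant in its equation (77):

$$B_0=4b_0+16s\log\big(64d(b_0+s)\big),\qquad b_0=\log(64J/\delta). \tag{4}$$

This exceeds $b_0+s\log2$, so (3) holds and $\gamma\le\delta/32$. Theorem 1 therefore gives the original statement with the same $F_Q$. It also implies the sharper bounds $1-\delta/32$ and $(1+4\delta/7)F_Q$ obtained inside the original proof.

The two proofs compare as follows.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Adaptive sample sizes | Supermartingales, a maximal inequality, and a union over all count vectors (Lemma 11) | Cauchy–Schwarz and $\mathbb E\exp(\xi^2/4)\le\sqrt2$ |
| Bounding the count penalty by $\beta_m$ | A second cost analysis and estimates of nested logarithms (Lemma 12) | Not needed |
| Stopping, cost and correctness | Lemmas 13 and 14 | The same ideas, condensed |
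| Expected cost | A partition by error level and a tail series (Section E.7) | $\max\{1,R\}\le1+R$ |

**Remark 1 (Size of the threshold).** Condition (3) removes the logarithmic factor that multiplies $s$ in (4). For $N=K=5$, a dense $\Gamma$ and $\delta=0.05$, formula (4) gives $B_0\approx1712$, whereas (3) permits $B_0=14.6$. The $H_2$ term of $F_Q$ shrinks in proportion.

## 6 CONCLUSION

SAE-Q revises its sampling plan only between epochs, and its threshold grows linearly with their number. These two facts are enough to control its pooled estimates without first bounding the sample counts. The full guarantee then follows from one moment bound and a pathwise argument.

## REFERENCES

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

Anonymous. Learning stable matchings under social influence: A bandit approach. Submission to ICLR 2027, 2026.

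Lijie Chen, Anupam Gupta, Jian Li, Mingda Qiao, and Ruosong Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In *Conference on Learning Theory*, 2017. arXiv:1706.01081.

Tanner Fiez, Lalit Jain, Kevin Jamieson, and Lillian Ratliff. Sequential experimental design for transductive linear bandits. In *Advances in Neural Information Processing Systems*, 2019.

Noah E. Friedkin and Eugene C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3–4):193–206, 1990.

David Gale and Lloyd S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

Emilie Kaufmann and Wouter M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22, 2021.

Walter Lehmacher and Gernot Wassmer. Adaptive sample size calculations in group sequential trials. *Biometrics*, 55(4):1286–1290, 1999.

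Michael A. Proschan and Sally A. Hunsberger. Designed extension of studies based on conditional power. *Biometrics*, 51(4):1315–1324, 1995.

Henry Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika*, 40, 1953.

Marta Soare, Alessandro Lazaric, and Rémi Munos. Best-arm identification in linear bandits. In *Advances in Neural Information Processing Systems*, 2014.

Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Kelly W. Zhang, Lucas Janson, and Susan A. Murphy. Inference for batched bandits. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2002.03217.

## A Analysis of SAE-Q

The assumptions of Theorem 1 hold throughout.

### A.1 Concentration by epochs

**Lemma 1 (One variable controls all errors).** *There is a random variable $R\ge0$ with $\mathbb ER\le\gamma$ such that, with $Z=\max\{1,R\}^{1/4}$,*

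$$|\widehat g_c^m-g_c|\le Z\rho_c^m\qquad\text{for all }c\in\mathcal C\text{ and all executed epochs }m\ge1. \tag{5}$$

*Proof.* Let $\xi_{j,e}$ be the total noise in the epoch-$j$ evaluations of $e$, divided by $\sqrt{k_e^j}$. Set $\xi_{j,e}=0$ if there are no such evaluations, including when the algorithm has already stopped. Define

$$Q_{c,m}=\sum_{j=0}^m\sum_{e\in S_c}\xi_{j,e}^2,\qquad R=\sum_{c\in\mathcal C}\sum_{m\ge1}\exp\Big(\frac{Q_{c,m}-2\beta_m}{4}\Big).$$

*Step 1: The mean of $R$.* If $\xi$ is 1-sub-Gaussian and $G$ is an independent standard normal variable, then

$$\mathbb E\exp(\xi^2/4)=\mathbb E\exp(\xi G/\sqrt2)\le\mathbb E\exp(G^2/4)=\sqrt2 .$$

Condition on the history before epoch $j$. It determines whether the epoch is run, its first round and its schedule, and it reveals nothing about the noise from that round on. The variables $\xi_{j,e}$, $e\in S_c$, are then zero or normalized sums over fixed disjoint sets of independent noise variables. So they are conditionally independent and 1-sub-Gaussian, and the conditional mean of $\exp(\frac14\sum_{e\in S_c}\xi_{j,e}^2)$ is at most $2^{s/2}$. Applying this for $j=m,m-1,\dots,0$ gives

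$$\mathbb E\exp(Q_{c,m}/4)\le2^{s(m+1)/2}.$$

Put $r=2^{s/2}\exp(-B_0/2)$. Then $r^2=\gamma/(2J)\le1/4$, so

$$\mathbb ER\le J\sum_{m\ge1}r^{m+1}\le2Jr^2=\gamma .$$

*Step 2: The error bound.* At an executed epoch $m\ge1$,

$$\widehat g_c^m-g_c=\sum_{j=0}^m\sum_{e\in S_c}\frac{q_{c,e}\sqrt{k_e^j}}{N_e^m}\;\xi_{j,e}.$$

Since $\sum_{j\le m}k_e^j=N_e^m$, the squared coefficients sum to $V_c(N^m)$. Cauchy–Schwarz and constraint (2), which rounding up preserves, give

$$(\widehat g_c^m-g_c)^2\le V_c(N^m)\,Q_{c,m}\le(\rho_c^m)^2\,\frac{Q_{c,m}}{2\beta_m}.$$

Each term of $R$ is at most $Z^4$, so $Q_{c,m}\le2\beta_m+16\log Z$. By (3), $\beta_m\ge2B_0\ge2\log16>4$. Hence $Q_{c,m}/(2\beta_m)\le1+2\log Z\le Z^2$, which proves (5). $\square$

### A.2 Stopping, cost and correctness on each path

**Lemma 2 (Pathwise guarantee).** *If $R<\infty$, the algorithm stops and $C_\tau\le\max\{1,R\}F_Q$. If $R\le1$, it returns $M^\star$.*

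*Proof.* We first show that, for all $c$ and all executed epochs $m\ge1$,

$$\Delta_c\le6Z\rho_c^m. \tag{6}$$

Write $\rho_c^m=2^{-j}$, where $1\le j\le m$. If $j=1$, then (6) follows from $\Delta_c\le1$. Otherwise $c$ survived epoch $j-1$, when its precision was $2\rho_c^m$. The elimination rule and (5) then give

$$\Delta_c\le|\widehat g_c^{j-1}|+|\widehat g_c^{j-1}-g_c|\le(2+Z)\,2\rho_c^m\le6Z\rho_c^m .$$

*Step 1: Stopping.* Every executed epoch $m\ge1$ starts with an active comparison, whose precision is $2^{-m}$. So (6) gives $2^m\le6Z/\Delta_{\min}$. Since $M_\Delta\ge3$,

$$m\le M_\Delta+\log_2Z\le M_\Delta+2(Z-1)\le ZM_\Delta .$$

Thus the algorithm stops at an epoch $T\le ZM_\Delta$.

*Step 2: Cost.* Let $x$ be feasible in (1). Then $n=72Z^2\beta_m x$ satisfies (2), because (6) gives

$$V_c(N^{m-1}+n)\le V_c(n)\le\frac{\Delta_c^2}{72Z^2\beta_m}\le\frac{(\rho_c^m)^2}{2\beta_m}.$$

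Minimality of $n^m$, followed by the infimum over $x$, yields $\sum_e n_e^m\le72Z^2\beta_mH_2(\mu)$. Rounding adds at most $d$ evaluations per epoch, and epoch $0$ costs $d$. Using $\sum_{m=1}^T\beta_m=B_0T(T+3)/2$, $T\le ZM_\Delta$ and $Z\ge1$, we get

$$C_\tau\le d(T+1)+36Z^2B_0H_2(\mu)\,T(T+3)\le Z^4F_Q=\max\{1,R\}F_Q .$$

*Step 3: Correctness.* Suppose $R\le1$, so that $Z=1$. Fix $c$ and let $j$ be the epoch at which it is eliminated. Then $|\widehat g_c^j|>2\rho_c^j$, so (5) gives $|g_c|>\rho_c^j$. The precision of $c$ never changes afterwards, so

$$|\widehat g_c^T-g_c|\le\rho_c^T=\rho_c^j<|g_c| .$$

Every final estimate therefore has the correct sign. Deferred acceptance receives the true preference lists and returns $M^\star$. $\square$

### A.3 Proof of Theorem 1

By Lemma 1, $\mathbb ER\le\gamma$. Hence $R<\infty$ almost surely, $\Pr(R>1)\le\gamma$ by Markov's inequality, and $\mathbb E\max\{1,R\}\le1+\gamma$. By Lemma 2, these three facts give almost-sure termination, the high-probability guarantee and the expected-cost bound, respectively. $\square$
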